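# On Gap-Based Bounds for Best-Arm Identification under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gap-based lower bound for Bernoulli best-arm identification can be weaker than the divergence-based bound by an unbounded factor. We show that the gap-based expression is nevertheless the true complexity of a natural problem: identification when the rewards of each arm are only $k$-wise independent. For even $k$ and a unique $\varepsilon$-optimal arm, this expression, with one added term for the best arm, gives the sample complexity as $\delta\to0$ to within a factor $1+2/k$. For pairwise independence and small gaps, it gives the exact leading constant. We also find the worst-case complexity for every $k\ge2$, up to universal constants. With $M$ arms, four-wise independence suffices for a cost linear in $M$, whereas under two-wise or three-wise independence the cost is $\Theta(M\varepsilon^{-2}(\delta^{-1}+\log M))$.

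**Keywords:** multi-armed bandits; best-arm identification; limited independence; information-theoretic lower bounds; PAC learning

## 1. Introduction

With independent rewards, finding an $\varepsilon$-optimal arm among $M$ arms with error probability $\delta$ takes $\Theta(M\varepsilon^{-2}\log\frac1\delta)$ pulls in the worst case [1,2]. Finer results include improved worst-case constants [3], exact instance-dependent asymptotics as $\delta\to0$ [4], and the recent resolution of the gap-entropy conjecture [5,6]. Dependence between arms has also been studied [7,8]. All of these works take successive rewards of an arm to be independent.

Two instance-dependent lower bounds are available for Bernoulli arms: the gap-based bound of Mannor and Tsitsiklis [2], and the divergence-based bound of Kaufmann et al. [9]. Truong and Scarlett [10] refined the former and obtained a sum of ratios of a variance to a squared gap. Their sum matches the divergence-based one when the means are bounded away from zero and one, but can be far smaller otherwise.

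In this paper, we ask whether that sum is merely a relaxation, or is itself the complexity of an identification problem. Its terms are the sample sizes suggested by Chebyshev's inequality, which needs only pairwise independence. This points to $k$-wise independent rewards, the standard model for samples generated from a short random seed [11]. We show that, for every even $k$, the gap-based terms give the correct instance dependence and the divergence-based terms do not. We then determine how much independence is needed to retain the classical worst-case rate. To our knowledge, neither question has been considered before.

The results are stated in Section 2 and proved in Sections 3 and 4.

## 2. Overview of Results

### 2.1. Problem Setup

The model is that of [10], with a weaker independence assumption.

- There are $M\ge2$ arms with means $\mathbf p\in[0,1]^M$. The $s$-th pull of arm $l$ returns $X_l^{(s)}\sim\mathrm{Bernoulli}(p_l)$. We call $(X_l^{(s)})_{s\ge1}$ the *stream* of arm $l$.
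- Different streams are independent, and within a stream any $k$ rewards are independent. The set of such laws is $\mathcal P_k(\mathbf p)$, and its fully independent member is $\mathbb P_{\mathbf p}$.
- An algorithm may use private randomness, independent of the rewards. It pulls arm $l$ a total of $T_l$ times, stops after $T=\sum_lT_l$ pulls, and returns an arm $\hat l$.
- With $p_*=\max_lp_l$ and $\Delta_l=p_*-p_l$, arm $l$ is $\varepsilon$-optimal if $\Delta_l<\varepsilon$. An algorithm is *$(\varepsilon,\delta,k)$-PAC* if, for every $\mathbf p$ and every law in $\mathcal P_k(\mathbf p)$, it stops almost surely and returns an $\varepsilon$-optimal arm with probability at least $1-\delta$.

Taking infima over $(\varepsilon,\delta,k)$-PAC algorithms, we define

$$
C_k(\mathbf p,\varepsilon,\delta)=\inf\sup_{\mathbb P\in\mathcal P_k(\mathbf p)}\mathbb E[T],\qquad
W_k(M,\varepsilon,\delta)=\inf\sup_{\mathbf p}\sup_{\mathbb P\in\mathcal P_k(\mathbf p)}\mathbb E[T].
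$$

Thus $C_k$ is the largest lower bound at $\mathbf p$ that holds for all PAC algorithms, and $W_k$ is the worst-case complexity. Throughout, $\kappa=\lfloor k/2\rfloor$, and $\log$ is the natural logarithm.

For distinct $p\in(0,1)$ and $q\in[0,1]$, let

$$
h(p,q)=\frac{q(1-q)}{(p-q)^2},\qquad
h_k(p,q)=\begin{cases}h(p,q),&k\text{ even},\\[2pt] h(p,q)\min\big\{\frac qp,\frac{1-q}{1-p}\big\}^{1/\kappa},&k\text{ odd}.\end{cases}
$$

The function $h$ is the reciprocal of the binary $\chi^2$ divergence. Each $h_k$ is continuous, and is nonincreasing as either argument moves away from the other.

### 2.2. Existing Bounds

Label the arms so that $p_1\ge\dots\ge p_M>0$, and let $0<\varepsilon<1-p_*$. Theorem 1 of [10] implies that, for $\delta\le1/8$, any algorithm that is PAC for independent rewards satisfies

$$
\mathbb E_{\mathbf p}[T]\ge c\sum_{l\ge2}\frac{(p_*+\varepsilon)(1-p_*-\varepsilon)}{(\varepsilon+\Delta_l)^2}\log\frac1\delta
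=c\sum_{l\ge2}h(p_l,p_*+\varepsilon)\log\frac1\delta, \tag{1}
$$

where $c>0$ is universal. In the bound of [9], an arm that is not $\varepsilon$-optimal contributes the larger term $1/\mathrm{KL}(p_l,p_*+\varepsilon)$.

Under limited independence, the standard tool is a moment bound (see, e.g., [12]). If $\hat p$ is the average of $n$ Bernoulli$(p)$ variables that are $2m$-wise independent, then

$$
\mathbb P[|\hat p-p|\ge\eta]\le\Big(\frac m{n\eta^2}\Big)^m. \tag{2}
$$

Indeed, $\mathbb E[(n\hat p-np)^{2m}]$ takes its value under full independence. Integrating Hoeffding's inequality bounds that value by $2\,m!\,(n/2)^m\le(mn)^m$.

Uniform sampling, (2), and a union bound give $W_k=O(M\varepsilon^{-2}\kappa(M/\delta)^{1/\kappa})$, which is quadratic in $M$ for $k=2$. The usual analysis of median elimination [1] does not apply, because later rewards can be biased once we condition on the surviving arms.

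### 2.3. Our Results and Discussion

**Theorem 1.** *Fix $k\ge2$, means $1>p_1\ge\dots\ge p_M>0$, and $0<\varepsilon<1-p_*$. Let $q_1=\max\{p_2-\varepsilon,0\}$ and $q_l=p_*+\varepsilon$ for $l\ge2$, and set*

$$
g_l=h_k(p_l,q_l),\qquad H=\sum_{l=1}^Mg_l,\qquad n_\delta=(\kappa!/\delta)^{1/\kappa}.
$$

*Let $\underline C$ and $\overline C$ be the lower and upper limits of $C_k(\mathbf p,\varepsilon,\delta)/n_\delta$ as $\delta\to0$.*

*(i) We have $\frac18\sum_{l\ge2}g_l\le\underline C\le\overline C\le H$.*

*(ii) If arm 1 is the only $\varepsilon$-optimal arm, then*

$$
\frac{\kappa}{\kappa+1}H\le\underline C\le\overline C\le H.
$$

*(iii) If, in addition, $k=2$ and $p_2>\varepsilon$, then*

$$
\underline C\ge\frac H{(1+\rho)^2},\qquad\text{where }\rho=\frac{\varepsilon+\Delta_M}{\min\{p_2-\varepsilon,\,1-p_*-\varepsilon\}}.
$$

For even $k$, the sum $\sum_{l\ge2}g_l$ is exactly the sum in (1). Part (iii) shows that the constant in $H/\delta$ becomes exact as the gaps shrink.

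If several arms are $\varepsilon$-optimal and $\varepsilon\le(1-p_*)/2$, then $p_2>p_*-\varepsilon$ gives $g_1\le12g_2$. Hence, for such $\varepsilon$, parts (i) and (ii) determine the limits up to universal constants on every instance.

The terms $g_l$ cannot be replaced by inverse KL divergences. Adapting the limiting example of [10], take

$$
\varepsilon=\eta,\qquad p_1=1-2\eta,\qquad p_2=\dots=p_M=1-\sqrt\eta,\qquad M\ge\eta^{-1/2}.
$$

For even $k$ and small $\eta$, we have $H=\Theta(M)$, whereas $\sum_{l\ge2}1/\mathrm{KL}(p_l,q_l)=\Theta\big(M/(\sqrt\eta\log\frac1\eta)\big)$.

The algorithm behind Theorem 1 is PAC on all instances, but is tuned to $\mathbf p$, as the definition of $C_k$ permits. Our second result is non-asymptotic, and its algorithm needs no knowledge of the means.

**Theorem 2.** *Let $k\ge2$, $M\ge2$, $0<\varepsilon\le1/4$, and $0<\delta\le1/8$, and put $m=\min\{\kappa,\lfloor\log\frac1\delta\rfloor\}$. Then, with universal implied constants,*

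$$
W_k(M,\varepsilon,\delta)=\Theta\Big(\frac M{\varepsilon^2}\big(m\,\delta^{-1/m}+\mathbf 1\{k\le3\}\log M\big)\Big).
$$

*The upper bound holds even under arbitrary dependence between the arms.*

Thus, for fixed $\varepsilon$ and $\delta$, the cost is linear in $M$ if and only if $k\ge4$. The classical rate $M\varepsilon^{-2}\log\frac1\delta$ is recovered once $k\ge2\log\frac1\delta$, a degree of independence that does not grow with $M$ or $1/\varepsilon$.

## 3. Proof of Theorem 1

As in [2,10], the lower bounds use hypotheses that change one arm. Appendix D relates the other ingredients to earlier work.

### Step 1: Defining the Alternative Hypotheses

We say that a stream *imitates Bernoulli$(p)$ for $n$ steps with weight $w$* if every prefix in $\{0,1\}^n$ has at least $w$ times its probability under i.i.d. Bernoulli$(p)$ rewards.

Suppose that the i.i.d. streams of the arms in a set $A$ are replaced by independent imitations of this kind. Any event $E$ that depends on these arms only through their first $n$ rewards then satisfies

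$$
\mathbb P_{\rm new}[E]\ge w^{|A|}\,\mathbb P_{\rm old}[E]. \tag{3}
$$

This applies to $B\cap\{\max_{l\in A}T_l\le n\}$ for any event $B$ determined by $\hat l$. When $A=\{l\}$, it also applies to $\{T_l>n\}$.

The following lemma identifies the largest possible weight.

**Lemma 1.** *Fix $k\ge2$ and $\gamma\in(0,1)$.*

*(a) Fix distinct $p,q\in(0,1)$. For every sufficiently large $n$, some $k$-wise independent Bernoulli$(q)$ stream imitates Bernoulli$(p)$ for $n$ steps with weight $(1-\gamma)\kappa!\,(h_k(p,q)/n)^\kappa$.*

*(b) Let $\hat p$ be the average of $n$ Bernoulli$(y)$ variables that are $k$-wise independent, and let $x\in(0,1)$. If $y\ge x+\gamma$, then*

$$
\mathbb P[\hat p\le x]\le(1+o(1))\,\kappa!\,(h_k(x,y)/n)^\kappa\qquad(n\to\infty).
$$

*If $y\le x-\gamma$, the same bound holds for $\mathbb P[\hat p\ge x]$. The $o(1)$ term is uniform in $x$, $y$, and the law.*

**Proof.** See Appendix A. □

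### Step 2: Lower Bounding the Number of Pulls

Fix an $(\varepsilon,\delta,k)$-PAC algorithm and an arm $l$. Let $B$ be an event, determined by $\hat l$, on which the answer becomes wrong if $p_l$ is replaced by $q\in(0,1)\setminus\{p_l\}$. Put $t=(1-\gamma)^{1/\kappa}h_k(p_l,q)n_\delta$.

By Lemma 1(a), (3), and the PAC property,

$$
\mathbb P_{\mathbf p}[B,\,T_l\le n]\le(n/t)^\kappa
$$

for all $n\ge n(\gamma)$, where $n(\gamma)$ depends neither on $\delta$ nor on the algorithm. Summing the tail probabilities of $T_l$ and comparing with an integral gives

$$
\mathbb E_{\mathbf p}[T_l]\ge\sum_{n\ge n(\gamma)}\big(\mathbb P_{\mathbf p}[B]-(n/t)^\kappa\big)^+
\ge\frac\kappa{\kappa+1}\,\mathbb P_{\mathbf p}[B]^{1+1/\kappa}\,t-n(\gamma). \tag{4}
$$

For part (i), take $q=p_*+\varepsilon$ and $B=\{\hat l\ne l\}$ for each $l\in[M]$. All but at most one arm have $\mathbb P_{\mathbf p}[B]\ge1/2$, and $h_k(p_l,q)$ is largest at $l=1$. Moreover, $\frac\kappa{\kappa+1}2^{-1-1/\kappa}\ge\frac18$. Summing (4), and letting $\delta\to0$ and then $\gamma\to0$, proves the lower bound.

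For part (ii), take $q=q_l$ and $B=\{\hat l=1\}$, so that $\mathbb P_{\mathbf p}[B]\ge1-\delta$. Summing (4) again proves the lower bound. If $q_1=0$, then $g_1=0$ and arm 1 can be omitted.

### Step 3: Sharpening the Constant for Pairwise Independence

Step 2 uses a different stream for each $n$. For $k=2$, a single stream can have nearly optimal weight at many lengths simultaneously.

**Lemma 2.** *Fix distinct $p,q\in(0,1)$, a number $\gamma\in(0,1)$, and an integer $b\ge1$ with $q+(b-1)(q-p)\in[0,1]$. For every sufficiently large integer $L$, there is a pairwise independent Bernoulli$(q)$ stream whose law is at least $\sum_{j=1}^b\pi_jP_j$. Here $P_j$ is a law under which the first $jL$ rewards are i.i.d. Bernoulli$(p)$, and the weights $\pi_j>0$ satisfy*

$$
\sum_{j=i}^b\pi_j=\frac{(1-\gamma)h(p,q)}{iL},\qquad1\le i\le b.
$$

**Proof.** See Appendix B. □

In the setting of part (iii), Lemma 2 applies to each pair $(p_l,q_l)$ with $b=\lfloor1/\rho\rfloor+1$. Let $B=\{\hat l=1\}$ and $I=\max\{1,\lceil T_l/L\rceil\}$, so that $I\le1+T_l/L$. Giving arm $l$ the stream of Lemma 2, we obtain

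$$
\begin{aligned}
\delta&\ge\sum_{j=1}^b\pi_j\,\mathbb P_{\mathbf p}[B,\,T_l\le jL]
=\frac{(1-\gamma)g_l}L\,\mathbb E_{\mathbf p}\Big[\frac{\mathbf 1_B\mathbf 1\{I\le b\}}I\Big]\\
&\ge\frac{4(1-\gamma)g_l}{L(b+1)^2}\Big(b(1-\delta)-\frac{\mathbb E_{\mathbf p}[T_l]}L\Big).
\end{aligned}
$$

The last step uses $\mathbf 1\{i\le b\}/i\ge4(b+1-i)/(b+1)^2$, which holds for all integers $i\ge1$. Choosing $L=\big\lceil\frac{2(1-\gamma)bg_l}{(b+1)^2\delta}\big\rceil$ and rearranging yields

$$
\delta\,\mathbb E_{\mathbf p}[T_l]\ge(1-\gamma)\Big(\frac b{b+1}\Big)^2g_l-o(1).
$$

Since $b/(b+1)\ge1/(1+\rho)$, summing over $l$ and letting $\gamma\to0$ proves part (iii).

### Step 4: Attaining the Gap-Based Sum

Fix $\theta>0$. By continuity, we can choose $0<\gamma\le\frac14\min\{\varepsilon,p_1\}$ such that

$$
h_k(p_1-\gamma,q_1+2\gamma)\le g_1+\theta,\qquad h_k(p_l+\gamma,q_l-2\gamma)\le g_l+\theta\quad(l\ge2). \tag{5}
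$$

Let $\beta=\max_l\big(\frac{g_l+\theta}{g_l+2\theta}\big)^\kappa<1$. The algorithm has two stages.

1. Pull each arm $l$ exactly $\lceil(g_l+2\theta)n_\delta\rceil$ times. If every sample mean satisfies $|\hat p_l-p_l|\le\gamma$, return arm 1.
2. Otherwise, return the arm whose first $n'=\big\lceil9\kappa\varepsilon^{-2}\big(\frac{2M}{(1-\beta)\delta}\big)^{1/\kappa}\big\rceil$ rewards have the largest average, pulling further as needed.

By (2) with $\eta=\varepsilon/3$ and a union bound, the probability of a wrong answer in the second stage is at most $(1-\beta)\delta/2$.

For the first stage, let the true means be $\mathbf y$, and suppose that arm 1 is not $\varepsilon$-optimal. Then $y_l\ge y_1+\varepsilon$ for some $l\ge2$, and there are three cases.

- **Case 1:** $y_1\ge p_1-2\gamma$. Then $y_l\ge q_l-2\gamma$, while stopping requires $\hat p_l\le p_l+\gamma$. By Lemma 1(b), (5), and the monotonicity of $h_k$, this has probability at most $(\beta+o(1))\delta$.
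- **Case 2:** $y_l\le p_l+2\gamma$. Then $y_1\le q_1+2\gamma$, while stopping requires $\hat p_1\ge p_1-\gamma$. The same bound follows.
- **Case 3:** neither holds. Stopping requires both $\hat p_1$ and $\hat p_l$ to deviate from their true means by more than $\gamma$. The arms are independent, so (2) bounds this probability by $O(\delta^2)$.

These bounds are uniform in $\mathbf y$ and in the law. Hence the algorithm is $(\varepsilon,\delta,k)$-PAC for all small $\delta$.

Under any law in $\mathcal P_k(\mathbf p)$, the second stage costs $O(n_\delta)$ and, by (2), is reached with probability $O(\delta)$. Therefore $\overline C\le H+2M\theta$. Letting $\theta\to0$ completes the proof. □

## 4. Proof of Theorem 2

### Step 1: Defining the Algorithm

Set $\eta=\varepsilon/5$, $\delta'=\delta/132$, $J=\lceil\log_2M\rceil$, and

$$
n_j=2^j\big\lceil m\eta^{-2}(\delta')^{-1/m}\big\rceil,\qquad0\le j\le J.
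$$

Let $\hat p_{l,j}$ be the average of the first $n_j$ rewards of arm $l$. Observed rewards are stored and reused. Starting from $S=[M]$, perform the following in rounds $j=0,\dots,J$.

1. Let $r=\lfloor\log_4|S|\rfloor$. If this value of $r$ is new, draw $16(r+1)$ *pivots* independently and uniformly from $S$. Otherwise, keep the pivots of the preceding round.
2. For each current pivot $a$, compute $\hat p_{a,\max\{j,J-r\}}$. Let $\lambda$ be the largest pivot estimate from all rounds so far, and call the corresponding arm the *incumbent*.
3. Delete from $S$ every arm with $\hat p_{l,j}\le\lambda+2\eta$. If $S$ becomes empty, return the incumbent.

If $S$ is nonempty after round $J$, return its member with the largest $\hat p_{l,J}$.

We will apply no tail bound conditionally on the past. Instead, we use the sets

$$
D_j=\{l\in[M]:|\hat p_{l,i}-p_l|>\eta\text{ for some }j\le i\le J\},
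$$

which depend only on the streams. By (2),

$$
\mathbb P[l\in D_j]\le2\delta'2^{-jm}. \tag{6}
$$

### Step 2: Bounding the Error Probability

Let arm 1 be a best arm. Consider the event that $1\notin D_0$, that $D_J=\emptyset$, and that for each $r$ no pivot drawn at value $r$ lies in $D_{J-r}$.

Given the streams and the earlier draws, such a pivot lies in $D_{J-r}$ with probability at most $|D_{J-r}|/4^r$. Also, $\mathbb E|D_{J-r}|\le2\delta'2^r$ by (6). The event therefore fails with probability at most

$$
4\delta'+32\delta'\sum_{r\ge0}(r+1)2^{-r}=132\delta'=\delta.
$$

On this event, the returned arm has mean at least $\lambda-\eta$ for the final value of $\lambda$. If arm 1 was deleted, then $\lambda\ge p_*-3\eta$, so this mean is at least $p_*-4\eta$. Otherwise, arm 1 takes part in the final comparison, and the returned mean is at least $p_*-2\eta$. In both cases the answer is $\varepsilon$-optimal.

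### Step 3: Bounding the Expected Number of Pulls

Let $u_j=4^r$ if round $j$ is run with value $r$, and let $u_j=0$ if it is not run. Pivot estimates at the levels $J-r$ cost at most $\sum_r16(r+1)2^{-r}n_J\le64n_J$ pulls in total. All other estimates in round $j$ cost at most $20u_jn_j$.

Call round $j<J$ *stalled* if $u_{j+1}=u_j>0$. If it is not stalled, then $u_{j+1}n_{j+1}\le\frac12u_jn_j$. Summing over $j$ gives

$$
\sum_{j=0}^Ju_jn_j\le2Mn_0+4\sum_{j<J}n_ju_j\mathbf 1\{j\text{ stalled}\}. \tag{7}
$$

Fix $r$ and $j$. Condition on the streams and on the draws made before the value $r$ is first reached, and let $S'$ be the active set at that moment. Suppose that $|D_j|<4^r/2$, and let $\Gamma$ consist of the $\lceil4^r/2\rceil$ arms of $S'\setminus D_j$ with the largest means. Since $|S'|<4^{r+1}$, the probability that all pivots miss $\Gamma$ is at most

$$
(7/8)^{16(r+1)}\le8^{-(r+1)}.
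$$

If some pivot $a$ lies in $\Gamma$ and round $j$ is run with value $r$, then $\lambda\ge p_a-\eta$. Every active arm outside $D_j$ with mean at most $p_a$ is then deleted. At most $|D_j|+|\Gamma|-1<4^r$ arms remain, so the round is not stalled.

In the remaining case, $|D_j|\ge4^r/2$, a round with value $r$ has $u_j\le2|D_j|$. Consequently,

$$
\mathbb E[u_j\mathbf 1\{j\text{ stalled}\}]\le2\,\mathbb E|D_j|+\sum_{r\ge0}4^r8^{-(r+1)}=2\,\mathbb E|D_j|+\tfrac14.
$$

Combining this with (6), (7), and $n_J\le2Mn_0$, we obtain

$$
\mathbb E[T]=O\Big(Mn_0+Mn_0\delta'\sum_{j<J}2^{-j(m-1)}\Big).
$$

The first term is $O(M\varepsilon^{-2}m\delta^{-1/m})$. If $k\ge4$, then $m\ge2$ and the sum is at most 2. If $k\le3$, then $m=1$, the sum equals $J$, and $n_0\delta'=O(\varepsilon^{-2})$. This proves the upper bound. Independence between arms was not used.

### Step 4: Lower Bounding the Dependence on $\delta$

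We need two non-asymptotic constructions.

**Lemma 3.** *Let $0<\varepsilon\le1/4$.*

*(a) If $y\ge2\kappa$ and $4n\varepsilon^2\le y$, then some $(2\kappa+1)$-wise independent Bernoulli$(\frac12)$ stream imitates Bernoulli$(\frac12-\varepsilon)$ for $n$ steps with weight $\frac12\big(\frac{2\kappa}{e^3y}\big)^\kappa$.*

*(b) Let $\alpha=1/(32\varepsilon^2)$. There is a single three-wise independent Bernoulli$(\frac12)$ stream that, for every $n\ge0$, imitates Bernoulli$(\frac12+\varepsilon)$ for $n$ steps with weight $w_n=\frac{\alpha}{4(\alpha+n)}$.*

**Proof.** See Appendix C. □

Fix an $(\varepsilon,\delta,k)$-PAC algorithm, and let all means equal $\frac12-\varepsilon$. If $\delta^{-1/m}\le8e^3$, then $m\delta^{-1/m}=O(\log\frac1\delta)$, and (1) gives

$$
\mathbb E_{\mathbf p}[T]=\Omega(M\varepsilon^{-2}m\delta^{-1/m}). \tag{8}
$$

Otherwise $m=\kappa$, and $y=2\kappa e^{-3}(8\delta)^{-1/\kappa}$ is at least $2\kappa$. For $n=\lfloor y/(4\varepsilon^2)\rfloor$, Lemma 3(a) provides an imitation with weight $4\delta$. Giving this stream to arm $l$ makes $l$ the only $\varepsilon$-optimal arm, so (3) yields

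$$
\mathbb P_{\mathbf p}[\hat l\ne l,\,T_l\le n]\le\tfrac14.
$$

At least $M-1$ arms have $\mathbb P_{\mathbf p}[\hat l\ne l]\ge\frac12$, and each of them has $\mathbb E_{\mathbf p}[T_l]\ge(n+1)/4$. Hence (8) holds in this case too.

### Step 5: Lower Bounding the Dependence on $M$

Let $k\le3$. We may assume that $M\ge128^2$, since otherwise (8) absorbs the $\log M$ term.

For $A\subseteq[M]$, let $\mathbb P_A$ give i.i.d. Bernoulli$(\frac12+\varepsilon)$ rewards to the arms in $A$, and independent copies of the stream in Lemma 3(b) to the others. If $A\ne\emptyset$, the $\varepsilon$-optimal arms are exactly those in $A$.

Let $n_*$ be the largest $n\ge0$ with $w_n^2\ge8/M$. For each pair $A=\{i,l\}$, (3) gives

$$
\mathbb P_\emptyset[\hat l\in A]\ge\frac8M\,\mathbb P_A\big[\hat l\in A,\ \max\{T_i,T_l\}\le n_*\big].
$$

The left side averages to $2/M$ over all pairs. Since $\mathbb P_A[\hat l\in A]\ge1-\delta$, the average over pairs of $\mathbb P_A[\max\{T_i,T_l\}>n_*]$ is at least $1-\delta-\frac14\ge\frac12$.

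For $n\le n_*$, two further applications of (3) give

$$
\mathbb P_{\{i\}}[T_l>n]+\mathbb P_{\{l\}}[T_i>n]\ge w_n\,\mathbb P_{\{i,l\}}\big[\max\{T_i,T_l\}>n_*\big].
$$

Summing over pairs and over $n$ yields $\sum_i\mathbb E_{\{i\}}[T]\ge\frac12\binom M2\sum_{n=0}^{n_*}w_n$. Finally,

$$
\sum_{n=0}^{n_*}w_n\ge\frac\alpha4\log\frac{\alpha+n_*+1}\alpha=\frac\alpha4\log\frac1{4w_{n_*+1}}\ge\frac\alpha8\log\frac M{128}\ge\frac\alpha{16}\log M.
$$

Thus $\mathbb E_{\{i\}}[T]=\Omega(M\varepsilon^{-2}\log M)$ for some $i$. Together with (8), this completes the proof. □

## 5. Conclusion

The variance-to-gap ratios of [10] give the instance-dependent cost of best-arm identification under $k$-wise independence for every even $k$, with an explicit correction for odd $k$. In the worst case, four-wise independence is the threshold for a cost linear in the number of arms. We have not determined the exact constant in Theorem 1(ii) for fixed gaps, or the order of $C_k$ when several arms are $\varepsilon$-optimal and $\varepsilon$ is close to $1-p_*$.

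## Appendix A. Proof of Lemma 1 (The Largest Imitation Weight)

We first record a consequence of Farkas' lemma. Let $P$ and $U$ be the i.i.d. Bernoulli$(p)$ and Bernoulli$(q)$ laws on $\{0,1\}^n$. Suppose that

$$
w\,\mathbb E_Pf\le\mathbb E_Uf\quad\text{for every polynomial }f\ge0\text{ on }\{0,1\}^n\text{ of degree at most }d. \tag{A1}
$$

Then, on polynomials of degree at most $d$, the functional $\mathbb E_U-w\mathbb E_P$ is integration against some nonnegative measure $R$. The measure $wP+R$ has the moments of $U$ up to degree $d$, so it is a $d$-wise independent Bernoulli$(q)$ law. Appending independent Bernoulli$(q)$ rewards gives an imitation with weight $w$.

**Part (a).** We verify (A1) with $d=k$ and $w=w(n)=(1-\gamma)\kappa!(h_k(p,q)/n)^\kappa$. Write $v=q(1-q)$, let $x$ be the fraction of ones, and put $Z=(x-q)\sqrt{n/v}$. After averaging over permutations, we may take $f$ to be a polynomial in $Z$ of degree at most $k$.

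Suppose that (A1) fails for infinitely many $n$, with polynomials $f_n(Z)$ scaled so that the largest absolute value of a coefficient is one. Along a subsequence, the coefficients converge to those of a nonzero polynomial $f$. The possible values of $Z$ become dense in every bounded interval, so $f\ge0$ on $\mathbb R$. In particular, $\deg f\le2\kappa$.

Let $a\ge0$ be the coefficient of $z^{2\kappa}$ in $f$, and let $G$ be standard normal. By convergence of the standardized binomial moments,

$$
\mathbb E_Uf_n(Z)\to\mathbb Ef(G)>0.
$$

Write $f$ as a sum of two squares of real polynomials of degree at most $\kappa$. By orthogonality of the Hermite polynomials, such a polynomial with $z^\kappa$-coefficient $c$ has Gaussian second moment at least $\kappa!\,c^2$. Hence $\mathbb Ef(G)\ge\kappa!\,a$.

Let $b_n$ be $\sqrt{n/v}$ times the coefficient of $z^{2\kappa+1}$ in $f_n$, so that $b_n=0$ for even $k$. Uniformly in $x\in[0,1]$,

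$$
(v/n)^\kappa f_n(Z)=(x-q)^{2\kappa}\big(a+b_n(x-q)\big)+o(1).
$$

Nonnegativity at $x=0$ and $x=1$ shows that, along a further subsequence, $b_n\to b\in[-\frac a{1-q},\frac aq]$. It follows that $a+b(p-q)\le a\max\{\frac pq,\frac{1-p}{1-q}\}$.

Under $P$, we have $x\to p$ in probability. For either parity of $k$, therefore,

$$
\lim n^{-\kappa}\,\mathbb E_Pf_n(Z)=\frac{a+b(p-q)}{h(p,q)^\kappa}\le\frac a{h_k(p,q)^\kappa}.
$$

Thus $\lim w(n)\mathbb E_Pf_n\le(1-\gamma)\kappa!\,a<\mathbb Ef(G)=\lim\mathbb E_Uf_n$, a contradiction.

**Part (b).** By complementing the rewards, it suffices to treat $y\ge x+\gamma$. Denote the variables by $X_1,\dots,X_n$, and for $A\subseteq[n]$ let

$$
e_A=\sum_{I\subseteq A,\ |I|=\kappa}\ \prod_{s\in I}(X_s-y).
$$

By $2\kappa$-wise independence, the summands are orthogonal, so $\mathbb E[e_A^2]\le(ny(1-y))^\kappa/\kappa!$.

If $|A|\ge n-1$, then $|\kappa!\,e_A-(n\hat p-ny)^\kappa|\le\kappa^2n^{\kappa-1}$. Indeed, only tuples with a repeated index or an index outside $A$ contribute to the difference. Hence, on $\{\hat p\le x\}$,

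$$
\kappa!\,|e_A|\ge\Big(1-\frac{\kappa^2}{n\gamma^\kappa}\Big)\big(n(y-x)\big)^\kappa.
$$

For even $k$, the claim follows from Markov's inequality applied to $e_{[n]}^2$.

For odd $k$, apply it instead to $\frac1n\sum_s(1-X_s)e_{[n]\setminus\{s\}}^2$, which has degree $2\kappa+1$. The bound on the mean acquires a factor $1-y$, and the lower bound on the event acquires a factor $1-x$. Their ratio is the extra factor in $h_k(x,y)^\kappa$. □

## Appendix B. Proof of Lemma 2 (Imitation at Several Lengths)

For $j<b$, let $z_j\in\mathbb R^b$ consist of $j$ ones, the entry $-j$, and then zeros. Let $z_b$ be the all-ones vector. These are the orthogonal Helmert vectors, and

$$
\sum_{j=1}^b\frac{z_jz_j^\top}{\|z_j\|^2}=I_b,\qquad\sum_{j=i}^b\frac1{\|z_j\|^2}=\frac1i.
$$

Set $\pi_j=(1-\gamma)h(p,q)/(L\|z_j\|^2)$ and $v=q(1-q)$. Divide the first $bL$ rewards into $b$ blocks of length $L$. Under $P_j$, let the rewards be independent, with mean $q+(p-q)z_j(i)$ in block $i$. The assumption on $b$ places these means in $[0,1]$.

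Let $Y$ be the vector of block sums, each centered by $Lq$. As $L\to\infty$,

$$
\sum_j\pi_j=O(1/L),\qquad\sum_j\pi_j\mathbb E_{P_j}[Y]=O(1),\qquad\sum_j\pi_j\mathbb E_{P_j}[YY^\top]=(1-\gamma)LvI_b+O(1).
$$

We assign the remaining probability to a law $R$ chosen so that the full mixture has $\mathbb E[Y]=0$ and $\mathbb E[YY^\top]=LvI_b$. These equations prescribe, under $R$, a mean $\mu=O(1)$ and a covariance $\Sigma=\gamma LvI_b+O(1)$ for $Y$. For large $L$, the matrix $\Sigma-I_b$ is positive definite.

To construct $R$, start from $Lq\mathbf 1+\mu+(\Sigma-I_b)^{1/2}\xi$, where $\xi$ is uniform on $\{\pm1\}^b$. Independently replace each coordinate $x$ by a random integer with conditional mean $x$ and conditional variance one. Such an integer is obtained by mixing the two laws of mean $x$ on $\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$ and on $\{\lfloor x\rfloor-1,\lfloor x\rfloor+2\}$. Their variances are at most $1/4$ and at least $2$, respectively.

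The resulting integers are $Lq+O(\sqrt L)$, so they lie in $[0,L]$ for large $L$. Place that many ones uniformly at random in each block. This gives the prescribed mean and covariance.

The full mixture is invariant under permutations within each block, and its block sums have the same first two moments as under i.i.d. Bernoulli$(q)$ rewards. Hence $\mathbb E[X_s]=q$ and $\mathbb E[X_sX_t]=q^2$ for $s\ne t$, which is pairwise independence. Appending independent Bernoulli$(q)$ rewards completes the construction. □

## Appendix C. Proof of Lemma 3 (Imitation by Fair Bits)

We identify bits with signs.

**Part (a).** Let $d=2\kappa$, and let $U$ be uniform. Every polynomial of degree at most $d$ satisfies $\|f\|_2\le e^d\|f\|_1$ under $U$ [13] (Theorem 9.22). For $f\ge0$, Fourier expansion and the Cauchy–Schwarz inequality therefore give

$$
\mathbb E_Pf\le\|f\|_2\Big(\sum_{i\le d}\binom ni(2\varepsilon)^{2i}\Big)^{1/2}
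\le e^d\Big(\sum_{i\le d}\frac{y^i}{i!}\Big)^{1/2}\mathbb E_Uf
\le\Big(\frac{e^3y}d\Big)^\kappa\mathbb E_Uf.
$$

The last step uses $\sum_{i\le d}y^i/i!\le(ey/d)^d$ for $y\ge d$. By (A1), there is a $2\kappa$-wise independent imitation with weight $(d/(e^3y))^\kappa$.

Multiply the whole stream by an independent uniform sign. All odd moments then vanish, so the stream is $(2\kappa+1)$-wise independent. At least half of the weight remains.

**Part (b).** Draw an integer $N\ge0$ with $\mathbb P[N\ge n]=\alpha/(\alpha+n)$. Given $N$, draw independent signs with mean $2\varepsilon$ up to time $N$ and mean zero afterwards. Multiply them all by one independent uniform sign. The correlation between distinct positions $s$ and $t$ is

$$
c_{st}=\frac{4\varepsilon^2\alpha}{\alpha+\max\{s,t\}}\le\frac1{8\max\{s,t\}}.
$$

To cancel these correlations, define $\Sigma_{ss}=1$ and $\Sigma_{st}=-\sin(\pi c_{st}/2)$. The off-diagonal entries have magnitude at most $\pi/(16\max\{s,t\})$, and

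$$
\sum_{t\ge1}\frac{t^{-1/2}}{\max\{s,t\}}\le4s^{-1/2}.
$$

By the Schur test, $\|\Sigma-I\|\le\pi/4<1$. Thus $\Sigma$ is the covariance of a centered Gaussian sequence, whose signs have correlations $\frac2\pi\arcsin\Sigma_{st}=-c_{st}$.

Take an equal mixture of the two sign sequences. Its pairwise correlations vanish, and its odd moments vanish by symmetry. It is therefore three-wise independent and unbiased.

With probability $\frac14\mathbb P[N\ge n]=w_n$, the first sequence is chosen, its global sign is positive, and $N\ge n$. Given this event, the first $n$ rewards are i.i.d. Bernoulli$(\frac12+\varepsilon)$. □

## Appendix D. Relation to Earlier Analysis Techniques

- The hypotheses that raise one arm to $p_*+\varepsilon$ come from [2,10]. Under full independence, the exact leading constant requires moving two arms together [4]. Here, imitation by two arms has probability $O(\delta^2)$, which is why single-arm hypotheses suffice in Theorem 1.
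- The duality in (A1) is standard. Benjamini, Gurel-Gurevich, and Peled [14] and Peled, Yadin, and Yehudayoff [15] used it to study the largest probability that $k$-wise independent bits are all one. That problem corresponds to the endpoint $p=1$ of Lemma 1, including its dependence on the parity of $k$.
- Lemma 3(a) follows the duality and hypercontractivity argument of O'Donnell and Zhao [16].
- Narayanan [17] cancels correlations by mixing in a compensating law, in order to separate pairwise from four-wise independent random walks. Lemmas 2 and 3(b) use that principle with different constructions, based on the classical Helmert basis and the Gaussian arcsine formula.
- Random pivots are familiar from quickselect, and a random subset of arms is used as a safeguard in [3]. Our algorithm estimates pivots more accurately as the active set shrinks, and its analysis charges stalled rounds to the unconditional sets $D_j$. The comparison with two good arms in Section 4 is similar in spirit to the swapping arguments of [18].

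## References

1. Even-Dar, E.; Mannor, S.; Mansour, Y. PAC bounds for multi-armed bandit and Markov decision processes. In Proceedings of COLT, 2002.
2. Mannor, S.; Tsitsiklis, J.N. The sample complexity of exploration in the multi-armed bandit problem. *J. Mach. Learn. Res.* **2004**, *5*, 623–648.
3. Hassidim, A.; Kupfer, R.; Singer, Y. An optimal elimination algorithm for learning a best arm. *arXiv* **2020**, arXiv:2006.11647.
4. Garivier, A.; Kaufmann, E. Optimal best arm identification with fixed confidence. In Proceedings of COLT, 2016.
5. Aronow, P.M.; Kallus, N.; Lopatto, P. A positive resolution of the gap-entropy conjecture. *arXiv* **2026**, arXiv:2609.10529.
6. Yao, J.; Zhao, J.; Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. *arXiv* **2026**, arXiv:2609.13703.
7. Simchowitz, M.; Jamieson, K.; Recht, B. Best-of-K bandits. *arXiv* **2016**, arXiv:1603.02752.
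8. Saad, E.M.; Blanchard, G.; Verzelen, N. Covariance adaptive best arm identification. *arXiv* **2023**, arXiv:2306.02630.
9. Kaufmann, E.; Cappé, O.; Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* **2016**, *17*, 1–42.
10. Truong, L.V.; Scarlett, J. On gap-based lower bounding techniques for best-arm identification. *Entropy* **2020**, *22*, 788.
11. Goldreich, O. A sample of samplers: A computational perspective on sampling. *ECCC* **1997**, TR97-020.
12. Schmidt, J.P.; Siegel, A.; Srinivasan, A. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* **1995**, *8*, 223–250.
13. O'Donnell, R. *Analysis of Boolean Functions*; Cambridge University Press, 2014.
14. Benjamini, I.; Gurel-Gurevich, O.; Peled, R. On k-wise independent distributions and Boolean functions. *arXiv* **2012**, arXiv:1201.3261.
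15. Peled, R.; Yadin, A.; Yehudayoff, A. The maximal probability that k-wise independent bits are all 1. *arXiv* **2008**, arXiv:0801.0059.
16. O'Donnell, R.; Zhao, Y. On closeness to k-wise uniformity. *arXiv* **2018**, arXiv:1806.03569.
17. Narayanan, S. Pairwise independent random walks can be slightly unbounded. *arXiv* **2018**, arXiv:1807.04910.
18. Simchowitz, M.; Jamieson, K.; Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *arXiv* **2017**, arXiv:1702.05186.
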